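# The Limits of LMI Approximation for D-Induced Polar Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The D-induced polar of a set $S\subseteq\Re^n$ consists of the linear maps that take $S$ into a given convex set $\mathsf D\subseteq\Re^k$. We ask how closely it can be approximated by a small linear matrix inequality (LMI). Let $S$ be a projection of a polytope with $m$ facets, and let D be a centered ellipsoid. We show that an LMI of size $O(m^2+k)$, built from the Löwner ellipsoid of $S\cup-S$, achieves the factor $O(\min\{(n\log m)^{1/6},(k\log m)^{1/4}\})$. The exponent $1/6$ is optimal among all LMIs of polynomial size, provided that local pseudorandom generators of polynomial stretch exist. Without any hypothesis, we construct polytopes with $n$ and $m$ polynomial in $k$ for which every semidefinite relaxation of $\{xx^T\mid x\in S\}$ that yields the factor $k^{1/4-\epsilon}$ has size at least $\exp(k^\delta)$, where $\delta>0$ depends on $\epsilon$. Also without any hypothesis, there are polyhedral $S$ and D with descriptions of polynomial size for which every LMI approximation within the factor $n^c$ has size at least $\exp(n^c)$, for a constant $c>0$.

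**Keywords:** D-induced polar set, robust optimization, linear matrix inequality, positive semidefinite rank.

**AMS subject classification:** 90C22, 52A27, 68Q17.

## 1 Introduction

Brinkhuis and Zhang [6] introduced the D-induced polar set and showed that it describes the robust counterpart, in the sense of Ben-Tal and Nemirovski [2], of a constraint with values in D and with uncertainty set $S$. They regard a description of such a set as satisfactory if it is an LMI of polynomial size. For two second order cones, Hildebrand [12] found an exact description of this kind; see also Burer and Anstreicher [7]. If $S$ is a polytope and D is an ellipsoid, then checking membership is NP-hard [3], and one has to approximate. This is the case of a robust least squares constraint under polyhedral uncertainty.

Two approximation bounds are given in [6]. The first rests on the Löwner–John theorem and is polynomial in the dimensions. The second rests on the work of Nemirovski, Roos and Terlaky [16]. It is logarithmic, but requires $S$ to be an intersection of concentric ellipsoids. For a body given by an oracle, Brieden et al. [4] showed that the best factor for maximizing the Euclidean norm in polynomial time has order $\sqrt{n/\log n}$. None of these results tells us what the *best* LMI of polynomial size can do.

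This paper addresses that question. For a polytope $S$ with a description of polynomial size and a centered ellipsoid D, we obtain the factor $n^{1/6}$, up to a logarithm. It suffices to add a single linear inequality to a standard relaxation. The inequality comes from a Löwner ellipsoid, which depends only on $S$ but which we do not claim to compute in polynomial time. Under a standard cryptographic hypothesis we then show that no LMI of polynomial size has a better exponent, however much effort is spent on finding it.

We also prove lower bounds that need no hypothesis. They show that certain polynomial factors require LMIs of stretched exponential size. For ellipsoidal D the bound has the optimal exponent in the dimension of D, and applies to all approximations obtained, as in Section 4 of [6], by relaxing $xx^T$. For polyhedral D it applies to arbitrary LMIs.

The closest earlier work on such bounds is that of Lee, Raghavendra and Steurer [15]. We follow their plan of selecting a few variables at random and testing a factorization against a pseudo-density. In their estimate the number of variables has to exceed the supremum of the pseudo-density, which in our problem is exponential in its degree. Kothari, Meka and Raghavendra [14] obtained stretched exponential bounds for linear programming relaxations. Our tool for LMIs is a decomposition of a noisy matrix-valued function into smooth squares, with a remainder that is small enough to absorb such a pseudo-density.

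The paper is organized as follows. Section 2 contains the definitions and some known tools. Section 3 gives the approximation. In Section 4 we construct hard polytopes and prove that the exponent $1/6$ is conditionally optimal. Section 5 treats factorizations, and Section 6 derives the unconditional bounds. We conclude in Section 7.

**Notations:** $\mathcal S^R_+$ is the cone of $R\times R$ positive semidefinite matrices; $X\bullet Y=\mathrm{tr}\,(X^TY)$; $X\ge0$ is meant entrywise; $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix; $\mathsf B$ is the unit ball of $\Re^k$; $\mathbf 1$ is the all-one vector; $[b]=\{1,\dots,b\}$. Expectations over finite sets are uniform unless stated otherwise.

## 2 LMI approximations of a D-induced polar set

Let $S\subseteq\Re^n$ be compact and convex, and let $\mathsf D\subseteq\Re^k$ be closed, convex and symmetric about the origin. We work with

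$$S^o_{\mathsf D}=\{L\in\Re^{k\times n}\mid Lx\in\mathsf D\text{ for all }x\in S\}.$$

The polar under any other bilinear mapping is a linear preimage of this set, so upper bounds carry over. A centered ellipsoid D can be transformed into $\mathsf B$.

A set has an *LMI description of size $R$* if it equals $\{x\mid\exists u:\ \mathcal L(x,u)\succeq0\}$ for an affine map $\mathcal L$ into the symmetric $R\times R$ matrices. Arbitrary real coefficients are allowed. A set $\mathcal A$ approximates $S^o_{\mathsf D}$ *within the factor* $\alpha$ if

$$\mathcal A\subseteq S^o_{\mathsf D}\subseteq\alpha\mathcal A .$$

A *relaxation* for $S$ is a convex set $\mathcal R$ of symmetric matrices that contains $xx^T$ for every $x\in S$. It gives the inner approximation

$$\mathcal A(\mathcal R)=\{L\in\Re^{k\times n}\mid L^TL\bullet X\le1\text{ for all }X\in\mathcal R\}\subseteq S^o_{\mathsf B}.$$

A polytope $S$ has a *linear description of size $m$* if

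$$S=MP,\qquad P=\{\pi\in V\mid\pi\ge0,\ \mathbf 1^T\pi=1\},\qquad V=\mathrm{span}\,P\subseteq\Re^m,\tag{1}$$

for some matrix $M$. Every affine image of a polytope with $m$ facets has this form, as one sees by using suitably scaled slacks as coordinates.

We recall John's theorem [13]. Suppose that $S$ spans $\Re^n$, and choose coordinates in which the Löwner ellipsoid of $S\cup-S$, its enclosing ellipsoid of least volume, is the unit ball. Then there are at most $n(n+1)/2$ points $x_j\in S$ and weights $c_j>0$ with

$$\sum_jc_jx_jx_j^T=I,\qquad\sum_jc_j=n.\tag{2}$$

The following folklore consequence is our baseline.

**Proposition 2.1** *The set $\{L\mid\sqrt n\,Lx_j\in\mathsf D\text{ for all }j\}$ approximates $S^o_{\mathsf D}$ within $\sqrt n$.*

**Proof.** Every $x\in S$ equals $\sum_jc_j(x_j^Tx)x_j$, and $\sum_jc_j|x_j^Tx|\le\sqrt n\,\|x\|\le\sqrt n$. Hence $S\subseteq\sqrt n\,\mathrm{conv}\{\pm x_j\}$. **Q.E.D.**

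Put

$$\mathsf D_S=\{w\in\Re^n\mid|w^Tx|\le1\text{ for all }x\in S\}.$$

For $S$ as in (1), linear programming duality describes this polyhedron by $O(m)$ inequalities with auxiliary variables. By the Cauchy–Schwarz inequality,

$$L\in S^o_{\mathsf B}\iff L^TL\in S^o_{\mathsf D_S}.\tag{3}$$

So if $\mathcal A$ approximates $S^o_{\mathsf D_S}$ within $\alpha$, then $\{L\mid L^TL\preceq Q\text{ for some symmetric }Q\in\mathcal A\}$ approximates $S^o_{\mathsf B}$ within $\sqrt\alpha$. In this way John's theorem gives the factor $n^{1/4}$ for $S^o_{\mathsf B}$.

A *factorization of size $R$* of a finite matrix $(F_{ij})$ is a representation $F_{ij}=A_i\bullet B_j$ with $A_i,B_j\in\mathcal S^R_+$. We need two known facts, from [9] and [5] respectively. We include proofs to fix the constants.

**Lemma 2.2** *Let $C$ have an LMI description of size $R$. The values of finitely many affine functions that are nonnegative on $C$, at finitely many points of $C$, form a matrix with a factorization of size $R+1$.*

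**Proof.** Restrict $\mathcal L$ to the affine hull of its feasible set, and remove the kernel it has at a relative interior point. The LMI is then strictly feasible. By semidefinite duality, each of the functions equals $B\bullet\mathcal L+t$ on that affine hull, with $B\succeq0$ and $t\ge0$. **Q.E.D.**

**Lemma 2.3** *If a matrix with entries in $[0,\theta]$ has a factorization of size $R$, then it has one with $\mathrm{tr}\,A_i\le1$ and $\mathrm{tr}\,B_j\le\theta R$.*

**Proof.** After restricting to the range of $\sum_iA_i$, we may assume that this matrix is invertible. Let $\bar A$ maximize the determinant on $\mathrm{conv}\{A_i\}$. Optimality gives $\bar A^{-1}\bullet A_i\le R$, while $\bar A\bullet B_j\le\theta$. Use the factors $R^{-1}\bar A^{-1/2}A_i\bar A^{-1/2}$ and $R\bar A^{1/2}B_j\bar A^{1/2}$. **Q.E.D.**

## 3 An approximation with exponent 1/6

Let $S$ be given by (1). Passing to its span, we may assume that it spans $\Re^n$. Let $\{x\mid x^TEx\le1\}$ be the Löwner ellipsoid of $S\cup-S$. Define

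$$\mathcal R_0=\{MZM^T\mid Z\succeq0,\ Z\ge0,\ \mathrm{range}\,Z\subseteq V,\ \mathbf 1^TZ\mathbf 1=1\},$$

$$\mathcal R_1=\{X\in\mathcal R_0\mid E\bullet X\le1\}.$$

Both sets are relaxations for $S$. The first is the usual semidefinite relaxation with products of pairs of constraints. Put $\nu=4\ln(2m)$. The next lemma uses Gaussian rounding in the manner of [16].

**Lemma 3.1** *If $L\in S^o_{\mathsf B}$ and $X\in\mathcal R_0$, then $\|LXL^T\|^2\le\nu$.*

**Proof.** Write $X=MZM^T$ and $W=LM$. By homogeneity,

$$\|W\pi\|\le\mathbf 1^T\pi\quad\text{for all }\pi\in V\text{ with }\pi\ge0.\tag{4}$$

Let $p=Z\mathbf 1\in P$. Applied to the $i$th column $Z_i$ of $Z$, inequality (4) gives $\|WZ_i\|\le p_i$.

Let $g$ be a standard Gaussian vector in $\Re^k$, and put $\xi=ZW^Tg\in V$. The coordinate $\xi_i=(WZ_i)^Tg$ is a centered Gaussian variable with variance at most $p_i^2$. Hence $\gamma=\max_{p_i>0}|\xi_i|/p_i$ satisfies $\mathbb E\,e^{\gamma^2/4}\le\sqrt2\,m$, and so $\mathbb E\,\gamma^2\le\nu$.

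The vectors $\gamma p\pm\xi$ are nonnegative and lie in $V$, and their coordinate sums add up to $2\gamma$. By (4), $\|W\xi\|\le\gamma$. Finally, $\mathbb E\|W\xi\|^2=\|WZW^T\|^2$. **Q.E.D.**

**Theorem 3.2** *Let $S\subseteq\Re^n$ have a linear description of size $m$. Then $\mathcal A(\mathcal R_1)$ has an LMI description of size $O(m^2+k)$, and it approximates $S^o_{\mathsf B}$ within*

$$\min\left\{(4n\ln 2m)^{1/6},\ (4k\ln2m)^{1/4}\right\}.$$

**Proof.** Let $L\in S^o_{\mathsf B}$, $Q=L^TL$ and $X\in\mathcal R_1$. We must bound $Q\bullet X$ by the square of the stated factor. Lemma 3.1 gives $Q\bullet X=\mathrm{tr}\,(LXL^T)\le\sqrt{k\nu}$.

For the other bound, choose coordinates in which $E=I$ and $Q=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$. Then $\mathrm{tr}\,X\le1$. By (2),

$$\sum_i\lambda_i=\sum_jc_j\,x_j^TQx_j\le n.$$

By Lemma 3.1,

$$\sum_i\lambda_i^2X_{ii}^2\le\sum_{i,j}\lambda_i\lambda_jX_{ij}^2=\|LXL^T\|^2\le\nu.$$

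Hölder's inequality now yields

$$Q\bullet X=\sum_i(\lambda_i^2X_{ii}^2)^{1/3}\,\lambda_i^{1/3}\,X_{ii}^{1/3}\le(\nu n)^{1/3}.$$

It remains to write down the LMI. Let the columns of $U$ be a basis of $V$. The second moment matrix of the uniform distribution on $P$ is positive definite on $V$ and satisfies all the linear constraints on $Z$. Strong duality and the Schur complement lemma show that $L\in\mathcal A(\mathcal R_1)$ if and only if there are $t\ge0$ and a symmetric $Y\ge0$ with

$$\begin{bmatrix}U^T\left((1-t)\mathbf 1\mathbf 1^T+tM^TEM-Y\right)U&(LMU)^T\\ LMU&I\end{bmatrix}\succeq0.\tag{5}$$

**Q.E.D.**

**Example.** Consider the robust least squares problem

$$\min_y\ \max_{u\in\mathcal U}\ \|A(u)y-b(u)\|,$$

where the data are affine in $u$ and $\mathcal U\subseteq\Re^{n-1}$ has a linear description of size $m$. The objective is the gauge of $(\{1\}\times\mathcal U)^o_{\mathsf B}$ at a matrix that is affine in $y$. Homogenizing (5) gives one semidefinite program of polynomial size, and its solutions are optimal within the factor $(4n\ln2m)^{1/6}$.

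## 4 A family of hard polytopes

A *system* has $N$ variables with values in $\Omega=\{0,1\}^\ell$, together with $q$ maps

$$g_c:\Omega^{e_c}\to\Omega,\qquad c\in[q],$$

where each $e_c$ is a set of $r$ variables. We always take $q\ge2$ to be a power of two and $|\Omega|=q^{2r+2}$.

We call a right-hand side $y\in\Omega^q$ *scattered* if the following holds for every $s\in[q]$. For all lists $\Lambda_1,\dots,\Lambda_N\subseteq\Omega$ of size at most $s$, fewer than $4Ns$ of the equations $g_c(a)=y_c$ have a solution $a\in\prod_{i\in e_c}\Lambda_i$.

**Lemma 4.1** *For every system, a random $y$ is scattered with probability at least $1-2|\Omega|^{-N}$.*

**Proof.** It suffices to consider lists of size exactly $s$, and there are at most $|\Omega|^{Ns}$ choices of these. For fixed lists the equations are solvable independently, each with probability at most $q^r/|\Omega|$. So the probability of failure for a given $s$ is at most

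$$|\Omega|^{Ns}\left(q^{r+1}/|\Omega|\right)^{4Ns}=|\Omega|^{-Ns}.$$

Now sum over $s$. **Q.E.D.**

Put $\kappa=8r\ln|\Omega|$.

**Lemma 4.2** *There are unit vectors $v_a\in\Re^q$, $a\in\Omega^r$, such that*

**(i)** *$(v_a^Tv_{a'})^2\le\kappa/q$ for $a\ne a'$;*

**(ii)** *$\|\sum_a\pi(a)v_a\|^2\le\kappa/s$ whenever $s\in[q]$, $0\le\pi(a)\le1/s$ for all $a$, and $\sum_a\pi(a)\le1$.*

**Proof.** Let $J=|\Omega|^r$, and give the vectors independent random entries $\pm q^{-1/2}$. By Hoeffding's inequality, (i) fails with probability at most $J^2e^{-\kappa/2}=J^{-2}$.

A sum $\zeta$ of independent signs, scaled to variance one, satisfies $\mathbb E\,e^{\zeta^2/4}\le\sqrt2$. Hence a fixed nonempty set $F\subseteq\Omega^r$ has $\|\sum_{a\in F}v_a\|^2>\kappa|F|$ with probability at most $2^{q/2}e^{-\kappa q/4}=(\sqrt2/J^2)^q$. There are at most $J^q$ nonempty sets with $|F|\le q$. So with positive probability (i) holds and none of these events occurs.

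This gives (ii), because $\pi$ is a convex combination of vectors that equal $1/s$ on a set of at most $s$ elements and vanish elsewhere. **Q.E.D.**

We identify $\Omega^{e_c}$ with $\Omega^r$, and for $\omega\in\Omega$ we put $u_\omega=v_{(\omega,0,\dots,0)}$.

Fix an integer $b\ge1$, and make $b$ copies $(i,1),\dots,(i,b)$ of each variable $i$. Consider all families of probability distributions of the following kind:

- a distribution $\pi_{i,j}$ on $\Omega$ for each copy $(i,j)$;
- a distribution $\pi_{c,\tau}$ on $\Omega^{e_c}$ for each $c\in[q]$ and $\tau\in[b]^{e_c}$, whose $i$th marginal is $\pi_{i,\tau_i}$ for every $i\in e_c$.

These families form a polytope. Let $S$ be its image under the linear map with components

$$x_{c,\tau}=\sum_a\pi_{c,\tau}(a)\,v_a\,u_{g_c(a)}^T\in\Re^{q\times q}.$$

For $y\in\Omega^q$ and a selection of copies $\sigma\in[b]^N$, define

$$L_{\sigma,y}\,x=\left(x_{c,\sigma|e_c}\,u_{y_c}\right)_{c\in[q]}.$$

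The dimensions and the size of the linear description are

$$n=q^3b^r,\qquad k=q^2,\qquad m=Nb|\Omega|+qb^r|\Omega|^r.\tag{6}$$

The polytope $S$ depends on neither $y$ nor $\sigma$.

An assignment $z\in\Omega^{N\times b}$ gives, through point masses, a point $x(z)\in S$. With $z_\sigma=(z_{i,\sigma_i})_{i\in[N]}$ we have

$$\|L_{\sigma,y}\,x(z)\|^2=F_y(z_\sigma),\qquad\text{where }F_y(a)=\sum_c\left(u_{g_c(a|e_c)}^Tu_{y_c}\right)^2.\tag{7}$$

Each satisfied equation contributes $1$ to $F_y$.

**Proposition 4.3** *If $y$ is scattered, then for all $\sigma$ and all $x\in S$,*

$$\|L_{\sigma,y}\,x\|^2\le\beta:=\kappa\,(4+16N\log_2q).$$

**Proof.** Write $\pi_c=\pi_{c,\sigma|e_c}$. The $c$th block of $L_{\sigma,y}x$ is

$$\sum_a\pi_c(a)\,\big(u_{g_c(a)}^Tu_{y_c}\big)\,v_a .$$

By Lemma 4.2(i), the terms with $g_c(a)\ne y_c$ add up to a vector of squared norm at most $\kappa/q$.

Let $s_c\le q$ be the largest power of two such that $\pi_c(a)\le1/s_c$ for all solutions $a$ of $g_c(a)=y_c$. By Lemma 4.2(ii), the remaining terms add up to a vector of squared norm at most $\kappa/s_c$.

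Suppose that $s_c=s<q$. Then some solution has probability greater than $1/(2s)$. Its entries therefore lie in the lists

$$\Lambda_i=\{\omega\mid\pi_{i,\sigma_i}(\omega)>1/(2s)\}.$$

These lists do not depend on $c$ and have size at most $2s\le q$. So there are at most $8Ns$ such indices $c$. It follows that $\sum_c1/s_c\le1+8N\log_2q$, and

$$\|L_{\sigma,y}\,x\|^2\le2\kappa\sum_c\left(\frac1q+\frac1{s_c}\right)\le\beta .$$

**Q.E.D.**

For fixed $r$ we have $\beta=O(N\log^2q)$. This is far below $q$ when $q$ is a high power of $N$.

The next theorem, and no other, uses the following standard hypothesis. The usual candidates are based on the construction of Goldreich [8]; see the survey [1].

**Hypothesis (G).** For every integer $j\ge2$ there are an integer $r$ and maps $G_N:\{0,1\}^N\to\{0,1\}^{N^j}$ with two properties. Each output bit depends on at most $r$ input bits. Circuits of polynomial size distinguish $G_N$ at a random input from a random string only with negligible advantage.

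**Theorem 4.4** *Assume (G), and let $\epsilon>0$. There is a sequence of polytopes $S\subseteq\Re^n$, with $n\to\infty$ and with linear descriptions of size polynomial in $n$, such that for $k=n^{2/3}$ no LMIs of polynomial size approximate $S^o_{\mathsf B}$ within $n^{1/6-\epsilon}$.*

**Proof.** Take an integer $j>\max\{1,1/(6\epsilon)\}$. Let $N$ run through the powers of two, and put $q=N^j$. View $z\in\Omega^N$ as $\ell$ inputs of $G_N$, and let $g_c$ list the $c$th output bit for each of them. By the usual hybrid argument, circuits of polynomial size cannot distinguish $g(z)=(g_c(z|e_c))_c$, for random $z$, from a random $y\in\Omega^q$.

Build $S$ with $b=1$, so that $n=q^3$ and $k=q^2$, and write $L_y=L_{\sigma,y}$. Suppose that $\mathcal A$ has an LMI description of polynomial size $R$ and achieves the factor $\alpha=q^{1/2-3\epsilon}$. For large $N$ we have $\alpha\sqrt\beta\le\sqrt q/2$. Put $t=2/\sqrt q$. Since $\mathcal A$ is convex and contains $0$, Proposition 4.3 gives $tL_y\in\mathcal A$ for every scattered $y$.

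By (7), $w(z)=L_{g(z)}x(z)/\sqrt q$ is a unit vector. Put $W(z)=w(z)x(z)^T$. The affine function $L\mapsto1-W(z)\bullet L$ takes values in $[0,2]$ on $\mathcal A$. By Lemmas 2.2 and 2.3 there are matrices $A(z)\in\mathcal S^{R+1}_+$ of trace at most one with the following property. For each scattered $y$, some $B\succeq0$ with $\mathrm{tr}\,B\le2(R+1)$ makes all the residuals

$$A(z)\bullet B+t\,W(z)\bullet L_y-1,\qquad z\in\Omega^N,$$

vanish. On the other hand, if $y=g(z)$, then the residual at $z$ is at least $1$ for every $B\succeq0$.

Among the vectors $(A(z),W(z),1)$, choose a basis of their span that has maximal volume. It has $J\le(R+1)^2+kn+1$ members. By Cramer's rule, each of the other vectors is a combination of these with coefficients in $[-1,1]$. Now minimize the largest absolute value of these $J$ residuals over all $B\succeq0$ with $\mathrm{tr}\,B\le2(R+1)$. The minimum is $0$ if $y$ is scattered, and at least $1/J$ if $y$ is of the form $g(z)$.

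All coefficients of this convex program are polynomially bounded. As in [5], we round them to inverse polynomial accuracy. We then store the rounded basis in a circuit that runs the ellipsoid method [11]. This circuit has polynomial size, accepts every scattered $y$, and rejects every $g(z)$. By Lemma 4.1 this contradicts (G). **Q.E.D.**

Since $n^{1/6}=k^{1/4}$ in this theorem, both exponents in Theorem 3.2 are optimal under (G).

## 5 Factorizations and noise

We now prepare the unconditional bounds. Let $\Omega$ and $\mathcal I$ be finite sets. Every scalar or matrix function on $\Omega^{\mathcal I}$ has an orthogonal decomposition $f=\sum_{J\subseteq\mathcal I}f_J$. Here $f_J$ depends only on the coordinates in $J$ and has mean zero in each of them. The *degree* of $f$ is the largest $|J|$ with $f_J\neq0$.

For $0<\rho<1$, let $z'$ be obtained from $z$ by resampling each coordinate independently with probability $1-\rho$. The noise operator is

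$$T_\rho f(z)=\mathbb E\,[f(z')\mid z].$$

It is self-adjoint, and $T_\rho f=\sum_J\rho^{|J|}f_J$; see [17, Chapter 8].

The square root of a positive semidefinite function need not be close to a function of low degree. However, one step of noise lets us split off a smooth square and leave a positive semidefinite remainder. The next lemma shows that repeating this step exhausts the function quickly, at a rate independent of $\rho$.

**Lemma 5.1** *Let $A:\Omega^{\mathcal I}\to\mathcal S^R_+$ satisfy $\mathrm{tr}\,A(z)\le1$ for all $z$. Define*

$$A_0=A,\qquad G_i=T_\rho\big(A_i^{1/2}\big),\qquad A_{i+1}=T_\rho A_i-G_i^2 .$$

*Then $A_i(z)\succeq0$ and $\mathrm{tr}\,A_i(z)\le1$ for all $i$ and $z$. For every integer $h\ge1$ and $s=5h^2$,*

$$T_\rho^sA=\sum_{i=0}^{s-1}T_\rho^{s-1-i}(G_i^2)+A_s\qquad\text{and}\qquad\mathbb E\,\mathrm{tr}\,A_s\le6hRe^{-h}.\tag{8}$$

**Proof.** We have

$$A_{i+1}(z)=\mathbb E\left[\big(A_i(z')^{1/2}-G_i(z)\big)^2\,\Big|\,z\right].\tag{9}$$

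Hence $0\preceq A_{i+1}\preceq T_\rho A_i$, which gives the first assertion. The identity in (8) follows by induction.

To estimate the remainder, put $\eta=e^{-h}$ and

$$\varphi(t)=(t+\eta)\ln(1+t/\eta).$$

This function is increasing and convex, with $\varphi(0)=0$, $\varphi'(0)=1$ and $\varphi(1)\le2h$. Thus $t\le\varphi(t)\le2ht$ on $[0,1]$. So the numbers $a_i=\mathbb E\,\mathrm{tr}\,A_i$ and $\Phi_i=\mathbb E\,\mathrm{tr}\,\varphi(A_i)$ satisfy

$$a_i\le\Phi_i\le2h\,a_i .$$

For $u,v>0$ one has $u\ln(u/v)-u+v\ge(\sqrt u-\sqrt v)^2$. Moreover, $0\le\sqrt{t+\eta}-\sqrt t\le\sqrt\eta$. Consequently, for $t,t'\ge0$,

$$\varphi(t)-\varphi(t')-\varphi'(t')(t-t')\ \ge\ \big(\sqrt{t+\eta}-\sqrt{t'+\eta}\big)^2\ \ge\ \tfrac12\big(\sqrt t-\sqrt{t'}\big)^2-\eta .$$

Let $X,Y\in\mathcal S^R_+$. Apply this inequality to an eigenvalue $t$ of $X$ and an eigenvalue $t'$ of $Y$. Multiply by the squared inner product of the corresponding unit eigenvectors, and sum over both eigenbases. The result is

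$$\mathrm{tr}\left[\varphi(X)-\varphi(Y)-\varphi'(Y)(X-Y)\right]\ge\tfrac12\|X^{1/2}-Y^{1/2}\|^2-\eta R .$$

Take $X=A_i(z')$ and $Y=T_\rho A_i(z)$, and average. The linear term vanishes. Given $z$, the mean square distance of $A_i(z')^{1/2}$ to a fixed matrix is smallest when that matrix is its mean $G_i(z)$. By (9), therefore,

$$\Phi_i-\mathbb E\,\mathrm{tr}\,\varphi(T_\rho A_i)\ge\tfrac12a_{i+1}-\eta R .$$

Since $A_{i+1}\preceq T_\rho A_i$ and $\varphi$ is increasing, we have $\Phi_{i+1}\le\mathbb E\,\mathrm{tr}\,\varphi(T_\rho A_i)$. Hence

$$\Phi_i\ge\Big(1+\frac1{4h}\Big)\Phi_{i+1}-\eta R .$$

Iterating from $\Phi_0\le2h$, and using $\ln(1+\frac1{4h})\ge\frac1{5h}$, we obtain

$$a_s\le\Phi_s\le2h\Big(1+\frac1{4h}\Big)^{-s}+4h\eta R\le6hRe^{-h}.$$

**Q.E.D.**

A function $\Psi:\Omega^N\to\Re$ is a *pseudo-density of order $d$* if $\mathbb E\,\Psi=1$ and $\mathbb E\,\Psi p^2\ge0$ for every real function $p$ of degree at most $d$. In that case $T_\rho\Psi$ is also one, because $T_\rho(p^2)$ is an average of squares of restrictions of $p$. Moreover, $\|T_\rho\Psi\|_\infty\le\|\Psi\|_\infty$.

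**Theorem 5.2** *Let $f:\Omega^N\to[0,1]$. Suppose that the matrix $(f(z_\sigma))$, indexed by $z\in\Omega^{N\times b}$ and $\sigma\in[b]^N$, has a factorization of size $R$. Let $\Psi$ be a pseudo-density of order $d$, let $0<\rho<1$, let $h\ge1$ be an integer, and put $s=5h^2$. Then*

$$\mathbb E\,\big[\Psi\,T_\rho^sf\big]\ \ge\ -\|\Psi\|_\infty\left(6hR^2e^{-h}+10h^2R\,\big((1-\rho)b\big)^{-d/2}\right).$$

**Proof.** By Lemma 2.3 we may write $f(z_\sigma)=A(z)\bullet B_\sigma$ with $\mathrm{tr}\,A(z)\le1$ and $B_\sigma\preceq RI$. Applying noise to $z$ gives

$$\mathbb E\,\big[\Psi\,T_\rho^sf\big]=\mathbb E_{\sigma,z}\big[\Psi(z_\sigma)\;T_\rho^sA(z)\bullet B_\sigma\big].$$

Insert (8). The remainder $A_s$ contributes at least $-\|\Psi\|_\infty\,6hR^2e^{-h}$. By self-adjointness, the $i$th term of the sum contributes

$$\mathbb E_{\sigma,z}\big[\Psi'(z_\sigma)\,\|G(z)B_\sigma^{1/2}\|^2\big],\qquad G=G_i,\quad\Psi'=T_\rho^{s-1-i}\Psi.\tag{10}$$

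Identify $\sigma$ with the set of copies that it selects. Write $G=G'_\sigma+G''_\sigma$, where $G''_\sigma$ collects the components $G_J$ with $|J\cap\sigma|\ge d$. If we fix the coordinates outside $\sigma$, then each entry of $G'_\sigma B_\sigma^{1/2}$ has degree less than $d$ in $z_\sigma$. So (10) becomes nonnegative when $G$ is replaced by $G'_\sigma$.

Both $G$ and $G'_\sigma$ have mean square norm at most one. By the Cauchy–Schwarz inequality, the replacement changes (10) by at most

$$2R\,\|\Psi\|_\infty\left(\mathbb E_{\sigma,z}\|G''_\sigma(z)\|^2\right)^{1/2}.$$

For a fixed $J$, the probability that $|J\cap\sigma|\ge d$ is at most $\binom{|J|}db^{-d}$. The binomial theorem gives $\binom jd\rho^{2j}\le(1-\rho)^{-d}$ for all $j$. Therefore

$$\mathbb E_{\sigma,z}\|G''_\sigma(z)\|^2\le\sum_J\rho^{2|J|}\binom{|J|}d b^{-d}\;\mathbb E\big\|(A_i^{1/2})_J\big\|^2\le\big((1-\rho)b\big)^{-d}.$$

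Adding the $s$ terms proves the theorem. **Q.E.D.**

## 6 Unconditional lower bounds

We apply Theorem 5.2 to the polytopes of Section 4, built from linear equations. Regard $\Omega$ as a vector space over the field with two elements. The pseudo-density comes from the construction of Grigoriev [10] and Schoenebeck [18].

**Lemma 6.1** *Let $r$ be a positive multiple of four and let $N$ be a sufficiently large power of two. Put $q=N^{r/4}$ and $d=\lfloor N^{1/4}\rfloor$. There is a system with $g_c(a)=\sum_{i\in e_c}a_i$ that has the following property. For every $y\in\Omega^q$ there is a pseudo-density $\Psi$ of order $d$ with $\|\Psi\|_\infty\le(N|\Omega|)^{2d}$ and $\mathbb E\,\Psi I_c=1$ for all $c$, where $I_c$ is the indicator of the equation $g_c=y_c$.*

**Proof.** Choose the sets $e_c$ independently at random. We claim that, with probability tending to one, any $t\le4d$ of them contain at least $t$ variables that occur in only one of these $t$ sets.

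If this fails for $t$ given sets, then more than $(r-1)t/2$ of their $rt$ successive draws repeat an earlier variable. Each draw does so with conditional probability at most $rt/(N-r)\le8rN^{-3/4}$. The total probability of failure is thus at most

$$\sum_{t\ge1}\left(2^rq\,(8rN^{-3/4})^{(r-1)/2}\right)^t .$$

The expression in parentheses is $O(N^{(3-r)/8})$, which proves the claim. Fix sets with this property.

For $\lambda\in\Omega^q$ define $\partial\lambda\in\Omega^N$ by $(\partial\lambda)_i=\sum_{c:\,i\in e_c}\lambda_c$. Write $|\cdot|$ for the number of nonzero components in $\Omega$. The claim gives

$$|\lambda|\le4d\ \Longrightarrow\ |\partial\lambda|\ge|\lambda|.\tag{11}$$

Let

$$\Gamma=\{\partial\lambda\mid|\lambda|\le2d,\ |\partial\lambda|\le2d\}.$$

By (11), each $\chi\in\Gamma$ comes from a unique such $\lambda$, and we put $\mathrm{sg}(\chi)=(-1)^{\lambda\cdot y}$. Again by (11), if $\chi,\chi'\in\Gamma$ and $|\chi+\chi'|\le2d$, then

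$$\chi+\chi'\in\Gamma\quad\text{and}\quad\mathrm{sg}(\chi+\chi')=\mathrm{sg}(\chi)\,\mathrm{sg}(\chi').\tag{12}$$

Define

$$\Psi(a)=\sum_{\chi\in\Gamma}\mathrm{sg}(\chi)(-1)^{\chi\cdot a}.$$

Then $\mathbb E\,\Psi=1$ and $\|\Psi\|_\infty\le|\Gamma|\le(N|\Omega|)^{2d}$.

The characters $(-1)^{\chi\cdot a}$ with $|\chi|\le d$ form a basis of the functions of degree at most $d$. By (12), the condition $\chi+\chi'\in\Gamma$ is an equivalence relation on them. The form $p\mapsto\mathbb E\,\Psi p^2$ is block diagonal with respect to its classes. On the class of $\chi_0$ its entries are $\mathrm{sg}(\chi+\chi_0)\,\mathrm{sg}(\chi'+\chi_0)$. Hence the form is positive semidefinite.

Finally, $I_c(a)$ is the average of $(-1)^{\lambda\cdot y+\partial\lambda\cdot a}$ over all $\lambda$ that vanish outside the component $c$. For large $N$ we have $r\le2d$, so each of these functions has mean one against $\Psi$. **Q.E.D.**

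**Theorem 6.2** *For every $\epsilon\in(0,1/4)$ there are constants $C,\delta>0$ such that, for infinitely many $k$, there is a polytope $S\subseteq\Re^n$ with $k\le n\le k^C$, with a linear description of size at most $k^C$, and with the following properties.*

**(i)** *If $\mathcal R$ is a relaxation for $S$ and $\mathcal A(\mathcal R)$ approximates $S^o_{\mathsf B}\subseteq\Re^{k\times n}$ within $k^{1/4-\epsilon}$, then every LMI description of $\mathcal R$ has size at least $\exp(k^\delta)$.*

**(ii)** *If $\mathcal A$ approximates $S^o_{\mathsf D_S}\subseteq\Re^{n\times n}$ within $k^{1/2-2\epsilon}$, then every LMI description of $\mathcal A$ has size at least $\exp(k^\delta)$.*

**Proof.** Take the system of Lemma 6.1 with $r>1/\epsilon$. Fix a scattered $y$, which exists by Lemma 4.1, and let $\Psi$ be its pseudo-density. Put

$$w=\lceil\ln(N|\Omega|)\rceil,\qquad h=4dw,\qquad s=5h^2,\qquad\rho=1-\frac1{2rs},\qquad b=2rs\,\lceil e^{8w}\rceil .$$

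These choices give

$$\|\Psi\|_\infty\le e^{h/2},\qquad\big((1-\rho)b\big)^{-d/2}\le e^{-h},\qquad\rho^{rs}\ge\tfrac12.\tag{13}$$

Build $S$ with this $b$. Since $r$ is fixed, $b$ is polynomial in $q$. By (6), $n$ and $m$ are polynomial in $k=q^2$.

Put $\alpha=k^{1/2-2\epsilon}=q^{1-4\epsilon}$. As $\beta=O(q^{4/r}\log^2q)$, we have $\alpha\beta\le q/4$ for large $N$.

Let $R$ be the size of an LMI description as in (i) or (ii), and let $Q_\sigma=L_{\sigma,y}^TL_{\sigma,y}/(\alpha\beta)$. By Proposition 4.3, $L_{\sigma,y}/\sqrt\beta\in S^o_{\mathsf B}$.

- In case (i), the functions $X\mapsto1-Q_\sigma\bullet X$ are therefore nonnegative on $\mathcal R$. This set contains the points $x(z)x(z)^T$.
- In case (ii), the functions $Q\mapsto1-x(z)^TQx(z)$ are nonnegative on $\mathcal A$. By (3), this set contains the points $Q_\sigma$.

In both cases, Lemma 2.2 and (7) show that the matrix $1-F_y(z_\sigma)/(\alpha\beta)$ has a factorization of size $R+1$. The function

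$$f=1-4F_y/q$$

is a convex combination of $1-F_y/(\alpha\beta)$ and $1$. So it takes values in $[0,1]$, and the matrix $(f(z_\sigma))$ has a factorization of size $R+2$.

Let $F_c$ be the $c$th summand of $F_y$. Then $F_c\ge I_c\ge0$. With probability $\rho^{rs}\ge1/2$, no variable of $e_c$ is resampled in $s$ steps of noise. Hence $T_\rho^sF_c-\frac12I_c\ge0$. This function depends on $r\le d$ variables, so it is the square of a function of degree at most $d$. It follows that $\mathbb E\,[\Psi\,T_\rho^sF_c]\ge1/2$ for every $c$, and therefore

$$\mathbb E\,\big[\Psi\,T_\rho^sf\big]\le-1 .$$

Theorem 5.2 and (13) now give $1\le16h^2(R+2)^2e^{-h/2}$. Thus

$$R+2\ge\frac{e^{h/4}}{4h}=\frac{e^{dw}}{16dw}.$$

Since $d=\lfloor k^{1/(2r)}\rfloor$, the theorem holds with $\delta=1/(3r)$ for all large $N$. **Q.E.D.**

By Theorem 3.2, the same polytopes have a relaxation of polynomial size with the factor $O((k\log k)^{1/4})$. So the exponent $1/4$ in (i) cannot be raised. Taking $\epsilon=1/8$ in (ii) gives the following.

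**Corollary 6.3** *There is a constant $c>0$ such that, for infinitely many $n$, there are a polytope $S\subseteq\Re^n$ and a symmetric polyhedron $\mathsf D\subseteq\Re^n$ with the following properties. Both are projections of polyhedra with polynomially many facets. Every LMI that approximates $S^o_{\mathsf D}$ within $n^c$ has size at least $\exp(n^c)$.*

## 7 Concluding remarks

For a polytope with a description of polynomial size and a centered ellipsoid, LMIs of polynomial size approximate the D-induced polar with the exponent $1/6$ in the dimension of the polytope, and with the exponent $1/4$ in the dimension of the ellipsoid. Under Hypothesis (G), both exponents are optimal for arbitrary LMIs. Without a hypothesis we have proved optimality only for the second exponent, and only for relaxations of $xx^T$.

Two questions remain. (1) What is the best exponent when $S$ and D are both polyhedral subsets of $\Re^n$ with small descriptions, and D is symmetric? It is at most $1/2$ by Proposition 2.1 and positive by Corollary 6.3. Under (G) it is at least $1/3$, by Theorem 4.4 and the remark following (3). (2) Does the exponent $1/6$ persist when $S$ itself is given by an LMI? Lemma 3.1 is the step in which we used the scalar inequalities of $S$.

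## References

[1] B. Applebaum, *Cryptographic hardness of random local functions*, Computational Complexity 25, pp. 667–722, 2016.

[2] A. Ben-Tal and A. Nemirovski, *Robust convex optimization*, Mathematics of Operations Research 23, pp. 769–805, 1998.

[3] H.L. Bodlaender, P. Gritzmann, V. Klee, and J. van Leeuwen, *Computational complexity of norm-maximization*, Combinatorica 10, pp. 203–225, 1990.

[4] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits, *Deterministic and randomized polynomial-time approximation of radii*, Mathematika 48, pp. 63–105, 2001.

[5] J. Briët, D. Dadush, and S. Pokutta, *On the existence of 0/1 polytopes with high semidefinite extension complexity*, Mathematical Programming 153, pp. 179–199, 2015.

[6] J. Brinkhuis and S. Zhang, *A D-induced duality and its applications*, manuscript, July 2002, revised May 2003.

[7] S. Burer and K.M. Anstreicher, *Applications of the Lorentz positive cone in nonconvex quadratic optimization*, arXiv:2609.32017, 2026.

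[8] O. Goldreich, *Candidate one-way functions based on expander graphs*, Electronic Colloquium on Computational Complexity, TR00-090, 2000.

[9] J. Gouveia, P.A. Parrilo, and R.R. Thomas, *Lifts of convex sets and cone factorizations*, Mathematics of Operations Research 38, pp. 248–264, 2013.

[10] D. Grigoriev, *Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity*, Theoretical Computer Science 259, pp. 613–622, 2001.

[11] M. Grötschel, L. Lovász, and A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer-Verlag, 1993.

[12] R. Hildebrand, *An LMI description for the cone of Lorentz-positive maps II*, Linear and Multilinear Algebra 59, pp. 719–731, 2011.

[13] F. John, *Extremum problems with inequalities as subsidiary conditions*, in Studies and Essays Presented to R. Courant, Interscience, pp. 187–204, 1948.

[14] P.K. Kothari, R. Meka, and P. Raghavendra, *Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs*, Proceedings of the 49th ACM Symposium on Theory of Computing, 2017.

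[15] J.R. Lee, P. Raghavendra, and D. Steurer, *Lower bounds on the size of semidefinite programming relaxations*, Proceedings of the 47th ACM Symposium on Theory of Computing, 2015.

[16] A. Nemirovski, C. Roos, and T. Terlaky, *On maximization of quadratic form over intersection of ellipsoids with common center*, Mathematical Programming 86, pp. 463–473, 1999.

[17] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

[18] G. Schoenebeck, *Linear level Lasserre lower bounds for certain k-CSPs*, Proceedings of the 49th IEEE Symposium on Foundations of Computer Science, 2008.
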